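# On the Optimal Computation Load of One-Message Gradient Codes with Partial Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient coding with partial recovery, a master must obtain the exact sum of at least a $1-\epsilon$ fraction of the partial gradients from any $n-s$ of $n$ workers. We determine, to first order, the least computation load of a linear scheme in which each worker sends one message of $1/b$ times the gradient length. For every fixed $b$ and every fixed straggler fraction in $(0,1)$, as $\epsilon\to0$ with $\epsilon n\to\infty$, this load is
$$(1+o(1))\,\frac{b}{\epsilon(n-s)}\,\ln\frac{n}{n-s}.$$
The converse allows any number of data subsets, any assignment and any real coefficients. It rests on a rank theorem: in this regime, a one-message scheme whose load is within a constant factor of the optimum has rank at most $n-s+o(n)$ on all but a vanishing fraction of the data. It follows that no one-message scheme is first-order optimal at two different straggler fractions. It also follows that exact partial sums cost more than least-squares approximations, by a factor that is unbounded as the straggler fraction approaches one. For a fixed number of messages larger than one, we find the exact constant when messages are lost individually, and bounds that differ by a factor $n/(n-s)$ when whole workers straggle.

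## I. Introduction

A synchronous distributed computation cannot finish before its slowest workers do. Coded computing removes this dependence by assigning overlapping tasks, so that the output can be assembled from any sufficiently large set of replies. The basic question is how much additional work this requires.

### A. Gradient Coding

Tandon et al. [2] answered this question for the sum of all partial gradients. To tolerate $s$ stragglers, each data subset must be processed by $s+1$ workers, and one message per worker is then enough. Ye and Abbe [3] showed that shortening the message by a factor $b$ raises the necessary replication to $s+b$. When a constant fraction of the workers straggle, both results require each worker to process a constant fraction of the data.

### B. Approximate Gradient Coding and Partial Recovery

One way to lower the load is to accept a small squared error in the coefficients of the gradients [4]–[7]. With replication $d$ and a straggler fraction $\sigma$, block designs achieve a normalized squared error of at most $\sigma/((1-\sigma)d)$ against every straggler set [5].

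Partial recovery is stricter: each gradient must have coefficient zero or one, and at most an $\epsilon$ fraction may have coefficient zero. Sums of this kind are also studied in [8], [9]. We use the worst-case formulation of Sarmasarkar, Lalitha and Karamchandani [1]. They proved a lower bound on the replication that is logarithmic in $1/\epsilon$, and they met it using polynomially many messages per worker. Their one-message cyclic schemes need replication about $(\sigma-\epsilon)n$. They asked whether computation and communication must be traded against each other when the number of data subsets is unrestricted, and what changes when gradients may be split as in [3].

The converse bounds in [1], [4], [5], [7] erase the holders of some data subsets and count the subsets that become inaccessible. With $n$ subsets, this gives $\epsilon\gtrsim\sigma/d$ [4]. With many more subsets, the inaccessible fraction can be exponentially small in $d$, so counting alone cannot determine the optimum.

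### C. Our Contributions

Our results concern real linear schemes. The straggler fraction $\sigma$, the number $m$ of messages and the splitting factor $b$ are fixed, while $d\to\infty$ and $d=o(n)$.

(a) We find the first-order optimum for $m=1$, for every $\sigma\in(0,1)$ and every $b$ (Theorems 1 and 3, Corollary 4). This answers both questions above for one-message schemes in this regime. Table I gives a comparison.

(b) We prove that a one-message scheme that loses only an $O(1/d)$ fraction of the gradients has rank at most $(1-\sigma+o(1))n$, once a vanishing fraction of the data is deleted (Theorem 2). This is the main step of the converse.

(c) We determine how well such a scheme can do when fewer workers straggle (Corollary 5). In particular, a scheme that is first-order optimal at one straggler fraction is worse than optimal by an unbounded factor at every larger fraction.

(d) We separate partial recovery from least-squares approximation by a factor $\sigma^{-1}\ln\frac1{1-\sigma}$ (Remark 1). For $m\ge2$ we obtain the exact constant when messages are lost individually, but only bounds when whole workers straggle (Corollary 6).

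| Result | Messages per worker | Replication $d$ |
|---|---|---|
| Lower bound of [1] | any | $\ln(1/\epsilon)/\ln(1/\sigma)$ |
| Combinatorial scheme of [1] | $\binom{n-1}{d-1}$ | $\ln(1/\epsilon)/\ln(1/\sigma)$ |
| Cyclic scheme of [1], under a divisibility condition | 1 | $(\sigma-\epsilon)n$ |
| This paper, necessary and sufficient | 1 | $\frac{1}{(1-\sigma)\epsilon}\ln\frac1{1-\sigma}$ |

*Table I. Leading terms for $b=1$ and fixed $\sigma$, as $n\to\infty$ and then $\epsilon\to0$.*

## II. Problem Formulation

The dataset is split into $k$ equal subsets $D_1,\dots,D_k$ with partial gradients $g_1,\dots,g_k$. As in [3], [7], each $g_j$ is cut into $b$ blocks $g_{j,1},\dots,g_{j,b}$ of equal length. Each of the $n$ workers sends $m$ messages, and each message is a real linear combination of the blocks. The coefficients form the *encoding matrix* $A$, which has $mn$ rows and columns indexed by $[k]\times[b]$. The model of [1] is the case $b=1$.

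**Definition 1 (Computation load).** A worker *holds* $D_j$ if one of its rows is nonzero in some column $(j,h)$. The computation load $l$ is the largest fraction of the subsets held by one worker.

**Definition 2 (Loss).** A set of rows *recovers* $I\subseteq[k]$ if its span contains the indicator $\mathbf 1_{I\times\{h\}}$ for every $h\in[b]$. The *loss* $\varepsilon_\sigma(A)$ is the least $\varepsilon$ such that the rows of every set of at least $(1-\sigma)n$ workers recover some $I$ with $|I|\ge(1-\varepsilon)k$.

Thus $A$ is $(\alpha,s)$-feasible in the sense of [1] exactly when $\varepsilon_{s/n}(A)\le1-\alpha$.

We consider sequences of schemes with $\sigma\in(0,1)$, $m$ and $b$ fixed, and with
$$n\to\infty,\qquad l\le d/n,\qquad d\to\infty,\qquad d=o(n). \tag{1}$$
The *replication* $d$ bounds the average number of workers holding a subset. There is no restriction on $k$.

We write $\Lambda(x)=\ln\frac1{1-x}$. A *$p$-random* set contains each element independently with probability $p$. The weight of a vector is the size of its support. The concentration inequalities that we use can be found in [10].

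## III. Lower Bound on the Computation Load

**Theorem 1.** *Every sequence of one-message schemes satisfying (1) has*
$$\varepsilon_\sigma(A)\ge(1-o(1))\,\frac{b\,\Lambda(\sigma)}{(1-\sigma)\,d}.$$

The proof has two parts. The first limits the rank of a good scheme and is proved in Section IV.

**Theorem 2.** *Suppose that a sequence of one-message schemes satisfies (1) and $\varepsilon_\sigma(A)=O(1/d)$. Then deleting the columns of $o(k)$ suitably chosen data subsets leaves a matrix of rank at most $(1-\sigma+o(1))n$.*

For full recovery with $b=1$, such a bound is elementary. A maximal set of rows that does not span $\mathbf 1$ has fewer than $n-s$ members, and together with $\mathbf 1$ it spans every row. This argument fails for partial recovery, because the recovered vector changes with the stragglers.

The second part turns a rank bound into a loss bound. It erases the holders of a few subsets, as in [4], [5], and uses the rank to show that other subsets are lost with them.

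**Lemma 1.** *Assume (1), with any fixed $m$. Suppose that deleting $o(k)$ data subsets leaves rank at most $(\kappa+o(1))n$, where $\kappa>0$ is fixed. Then, for every fixed $\tau\in(0,1)$,*
$$\varepsilon_\tau(A)\ge(1-o(1))\,\frac{b\,\Lambda(\tau)}{\kappa\, d}.$$

*Proof.* Let $K$ index the remaining subsets that have at most $d^{3/4}n^{1/4}$ holders. Markov's inequality gives $|K|=(1-o(1))k$. Fix $0<\lambda<\Lambda(\tau)$ and put $t=\lfloor\lambda n/d\rfloor$, so that $t\to\infty$ and $t=o(n)$. Draw $j_1,\dots,j_t$ independently and uniformly from $K$. Let $R$ be the set of workers that hold none of these subsets.

Each worker holds at most a $(1+o(1))d/n$ fraction of $K$, so $\mathbb E|R|\ge(e^{-\lambda}-o(1))n$. Changing one draw changes $|R|$ by at most $d^{3/4}n^{1/4}$. The Efron–Stein inequality gives $\operatorname{Var}|R|\le t\,d^{3/2}n^{1/2}=o(n^2)$. Hence $|R|\ge(1-\tau)n$ with probability $1-o(1)$.

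Let $\mathcal W\subseteq\mathbb R^{K\times[b]}$ be spanned by the restricted rows of $A$ and the $b$ vectors $\mathbf 1_{K\times\{h\}}$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and put $x_h=\sum_{a=1}^t\mathbf 1_{\{(j_a,h)\}}$. Separating equal and distinct indices $a$ gives
$$\mathbb E\sum_{h}\|\Pi x_h\|^2=\frac{t\operatorname{tr}\Pi}{|K|}+\frac{b\,t(t-1)}{|K|}\le(1+o(1))\frac{\kappa tn}{k}.$$
Fix $\xi>0$. By Markov's inequality, the sum is at most $1+\xi$ times its mean with probability at least $\xi/(1+\xi)$. Choose an outcome for which this holds and $|R|\ge(1-\tau)n$.

The workers in $R$ recover a set $I$ with $k-|I|\le\varepsilon_\tau(A)k$. Their rows vanish on all columns $(j_a,h)$, so no $j_a$ belongs to $I$. The vectors $e_h=\mathbf 1_{(K\setminus I)\times\{h\}}$ lie in $\mathcal W$, and therefore
$$\langle\Pi x_h,e_h\rangle=\langle x_h,e_h\rangle=t.$$
By the Cauchy–Schwarz inequality,
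$$(bt)^2\le\sum_h\|e_h\|^2\sum_h\|\Pi x_h\|^2\le b\,\varepsilon_\tau(A)\,(1+\xi+o(1))\,\kappa tn.$$
Substitute the value of $t$, and let $\xi\to0$ and $\lambda\to\Lambda(\tau)$. ∎

*Proof of Theorem 1.* If $d\,\varepsilon_\sigma(A)\to\infty$, there is nothing to prove. Otherwise pass to a subsequence on which it converges to its lower limit. Apply Theorem 2, and then Lemma 1 with $\kappa=1-\sigma$ and $\tau=\sigma$. ∎

## IV. The Rank of One-Message Schemes

We show that a scheme of excessive rank contains an invertible submatrix that still tolerates a constant fraction of stragglers. We then show that such a submatrix cannot exist.

The first step uses the barrier method of Batson, Spielman and Srivastava [11]. Its proof is in Appendix A.

**Lemma 2.** *Let $0<\eta<1$, and let $A\in\mathbb R^{n\times k}$ have at most $dk$ nonzero entries. Suppose that every set of at least $(1-\eta)k$ columns has rank at least $N$. Then there is a set $X$ of $N$ linearly independent columns, each of weight at most $4d/\eta$, such that*
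$$|X\setminus I|\le\frac{24n}{\eta}\cdot\frac{k-|I|}{k}$$
*whenever $\mathbf 1_I$ is in the row space of $A$.*

**Proposition 1.** *Fix $\eta\in(0,1)$ and $C_0>0$. There is no sequence of invertible $N\times N$ matrices $G$, with parameters $d\to\infty$ and $d=o(N)$, for which both of the following hold.*

1. *Every column of $G$ has weight at most $d$.*
2. *For every set $S$ of at most $\eta N$ rows, some linear combination of the other rows equals $1$ in all but at most $C_0N/d$ coordinates.*

*Proof of Theorem 2.* Regard the $kb$ columns as separate data subsets. This does not increase the load. It does not increase the loss either, since the $b$ recovered indicators can be added. Moreover, $o(kb)$ columns belong to only $o(k)$ of the original subsets. We may therefore assume $b=1$.

Fix $\eta\in(0,1)$ and put $N=\lceil(1-\sigma+\eta)n\rceil$. It suffices to show that, for all large $n$, some set of at least $(1-\eta)k$ columns has rank less than $N$. We can then let $\eta$ tend to zero slowly.

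Suppose that this fails along a subsequence. Then $N\le n$. Take $X$ from Lemma 2, and choose $N$ rows that form an invertible matrix $G$ on these columns. Deleting at most $\eta N$ of these rows leaves at least $(1-\sigma)n$ workers. They recover a set $I$ with
$$|X\setminus I|\le\frac{24n}{\eta}\,\varepsilon_\sigma(A)=O(N/d).$$
Thus $G$ contradicts Proposition 1, applied with $4d/\eta$ in place of $d$. ∎

It remains to prove Proposition 1. Suppose that such matrices $G$ exist. For a set $S$ of rows, a set $P$ of columns and a column $j$, define
$$V_S=\{zG: z\in\mathbb R^N,\ z|_S=0\},$$
$$\omega_j(S,P)=\min\{|\operatorname{supp}(u)\setminus P|: u\in V_S,\ u_j\ne0\},$$
with $\min\emptyset=\infty$. So $\omega_j(S,P)$ is the least weight of a surviving vector that involves $j$, when the columns in $P$ are not counted. It is nondecreasing in $S$ and nonincreasing in $P$.

For an integer $c\ge0$ and $\beta\in(0,1)$, consider the following statement.

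> $\mathsf H(c,\beta)$: For every fixed $p\in(0,1)$, we have $\Pr[\omega_j(S,P)>c]\to0$, where $j$ is uniform, $S$ is $\beta$-random, $P$ is $p$-random, and the three are independent.

We first prove this statement for some constant $c$. We then use invertibility to decrease $c$ one step at a time.

### A. Vectors of bounded weight exist

The next lemma passes from vectors that cover many coordinates at once to short vectors through a single coordinate. Its proof is in Appendix B.

**Lemma 3.** *For all $C\ge1$, $\gamma>0$ and $p\in(0,1/4]$ there is $\zeta>0$ with the following property. Let $1\le t\le\zeta N$, let $V$ be a subspace of $\mathbb R^N$, and let $Y\subseteq[N]$ have size at least $\gamma N$. Suppose that any $t$ elements of $Y$, with repetitions allowed, lie in the support of a vector of $V$ of weight at most $Ct$. Then some $j\in Y$ satisfies*
$$\mathbb E\,\min\{|\operatorname{supp}(u)\setminus P|:u\in V,\ u_j\neq0\}\le4C,$$
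*where $P$ is $p$-random.*

**Claim 1.** *$\mathsf H(8C,\eta/4)$ holds with $C=\lceil8C_0/\eta\rceil$.*

*Proof.* Put $t=\lfloor\eta N/(2d)\rfloor$. Then $t=o(N)$, and for large $N$ we have $t\ge1$ and $2C_0N/d\le Ct$.

Fix $S$ with $|S|\le\eta N/2$. Choose $v\in V_S$ equal to $1$ outside a set $E$ of size at most $C_0N/d$. Given $j_1,\dots,j_t\notin E$, add to $S$ every row that is nonzero in one of these columns. This adds at most $td\le\eta N/2$ rows. We obtain $v'\in V_S$ that vanishes at $j_1,\dots,j_t$ and equals $1$ in all but at most $C_0N/d$ coordinates. The vector $v-v'\in V_S$ has weight at most $Ct$ and is nonzero at every $j_a$.

Fix $p\in(0,1)$, $\gamma>0$ and an integer $M\ge4$, and let $P'$ be $(p/M)$-random. Apply Lemma 3 to
$$Y=\{j\notin E:\ \mathbb E\,\omega_j(S,P')>4C\}.$$
It shows that $|Y|<\gamma N$ for all large $N$, uniformly in $S$.

For $j\notin E\cup Y$, Markov's inequality gives $\Pr[\omega_j(S,P')>8C]\le1/2$. A $p$-random set $P$ can be coupled to contain $M$ independent copies of $P'$. Hence $\Pr[\omega_j(S,P)>8C]\le2^{-M}$ for these $j$.

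Finally, an $(\eta/4)$-random $S$ has size at most $\eta N/2$ with probability $1-o(1)$. The probability in $\mathsf H(8C,\eta/4)$ is therefore at most $\gamma+2^{-M}+o(1)$. Let $\gamma\to0$ and $M\to\infty$. ∎

### B. Their weight can always be reduced

The idea of the next step is as follows. If the shortest vectors through $j$ have few different supports, then a few more stragglers destroy all of them, because $G$ is invertible. If they have many different supports, then a small random set of columns meets one of these supports and shortens the corresponding vector.

**Claim 2.** *For $c\ge1$, $\mathsf H(c,\beta)$ implies $\mathsf H(c-1,\beta/2)$.*

*Proof.* Fix $p\in(0,1)$, $p_1\in(0,p/2]$ and a positive integer $M$. Independently draw a uniform column $j$, two $(\beta/2)$-random row sets $S_1,S_2$, a $p_1$-random column set $P_1$, and a $(p/2)$-random column set $P_2$. The hypothesis and monotonicity give
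$$\Pr[\omega_j(S_1\cup S_2,P_1)>c]\to0. \tag{2}$$
In particular, $\omega_j(S_1,P_1)\le c$ with probability $1-o(1)$.

**Step 1: Few coefficients are ambiguous.** Let
$$\mathcal K=\{z:\operatorname{supp}(zG)\subseteq P_1\}.$$
Since $G$ is invertible, $\dim\mathcal K=|P_1|$. Let $Z$ be the set of rows $i$ for which some $z\in\mathcal K$ has $z_i\ne0$ and vanishes on $S_1\setminus\{i\}$. Every $z\in\mathcal K$ that vanishes on $S_1$ is supported in $Z$.

The functionals $z\mapsto z_i$, for $i\in Z\cap S_1$, are linearly independent on $\mathcal K$. Thus $|Z\cap S_1|\le|P_1|$. The event $i\in Z$ is independent of the event $i\in S_1$, so
$$\tfrac\beta2\,\mathbb E|Z|=\mathbb E|Z\cap S_1|\le p_1N.$$

Call $j$ *exceptional* if $j\in P_1$, or if some $z$ supported in $Z$ satisfies
$$(zG)_j\neq0\quad\text{and}\quad|\operatorname{supp}(zG)\setminus P_1|\le c.$$
Restricted to the columns outside $P_1$, all these vectors $zG$ span a space of dimension at most $|Z|$. A basis can be chosen among them, so their supports together cover at most $c|Z|$ such columns. It follows that
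$$\Pr[j\text{ is exceptional}]\le(1+2c/\beta)\,p_1. \tag{3}$$

**Step 2: One row meets all minimizers with a given support.** Suppose that $j$ is not exceptional and that $\omega_j(S_1,P_1)=c$. Call $z$ a *minimizer* if
$$z|_{S_1}=0,\qquad(zG)_j=1,\qquad|\operatorname{supp}(zG)\setminus P_1|=c.$$
Let $\mathcal J$ be the family of sets $\operatorname{supp}(zG)\setminus P_1$ arising from minimizers. This family depends only on $j$, $S_1$ and $P_1$.

Let $z,z'$ be minimizers with the same set $J$. If $zG$ and $z'G$ differed at some $j'\in J$, an affine combination of them would vanish at $j'$ and still equal $1$ at $j$. This would contradict the minimality of $c$. Hence $z-z'\in\mathcal K$. As $z-z'$ vanishes on $S_1$, the vectors $z$ and $z'$ agree outside $Z$.

Since $j$ is not exceptional, no minimizer is supported in $Z$. For each $J\in\mathcal J$, there is consequently a row $i(J)$ at which *every* minimizer with set $J$ is nonzero.

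**Step 3: There are many supports.** If $S_2$ contains all the rows $i(J)$, then no minimizer vanishes on $S_1\cup S_2$, and so $\omega_j(S_1\cup S_2,P_1)>c$. When $|\mathcal J|\le2^M$, this happens with conditional probability at least the constant $(\beta/2)^{2^M}$. By (2),
$$\Pr\big[j\text{ is not exceptional},\ \omega_j(S_1,P_1)=c,\ |\mathcal J|\le2^M\big]\to0. \tag{4}$$

**Step 4: One support is shortened.** If $|\mathcal J|>2^M$, the union of the sets in $\mathcal J$ has more than $M$ elements. The set $P_2$ meets this union with probability at least $1-(1-p/2)^M$. In that case $\omega_j(S_1,P_1\cup P_2)\le c-1$. The same conclusion is automatic if $\omega_j(S_1,P_1)<c$. Combining this with (2)–(4) gives
$$\limsup\,\Pr[\omega_j(S_1,P_1\cup P_2)>c-1]\le(1+2c/\beta)p_1+(1-p/2)^M.$$
The set $P_1\cup P_2$ is $p'$-random for some $p'\le p$. By monotonicity, the same bound holds with a $p$-random set in its place. Let $p_1\to0$ and $M\to\infty$. ∎

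*Proof of Proposition 1.* Start from Claim 1 and apply Claim 2 a total of $8C$ times. This yields $\mathsf H(0,\beta)$ for a constant $\beta>0$. But $\omega_j(S,P)\ge1$ whenever $j\notin P$, an event of probability $1-p$. This is a contradiction. ∎

## V. Schemes with Least Computation Load

Theorem 2 suggests choosing just enough data subsets for the received messages to determine the gradients individually. We combine this choice with two standard tools. The assignment is a random disperser, as in [12]. The coefficients are generic, so that matchings give nonsingular submatrices [13].

**Theorem 3.** *Fix $\sigma\in(0,1)$, $m$ and $b$, and let $d\to\infty$ with $d=o(n)$. There is a sequence of schemes of load at most $d/n$ such that, for every fixed $\tau\in(0,\sigma]$, any set of at least $(1-\tau)mn$ messages recovers all but a fraction*
$$(1+o(1))\,\frac{b\,\Lambda(\tau)}{m(1-\sigma)\,d}$$
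*of the data subsets.*

*Proof.* Put
$$\delta=d^{-1/5},\qquad k=\Big\lfloor\frac mb(1-\sigma-2\delta)n\Big\rfloor,\qquad\nu=\Big\lfloor\frac{dk}{n}\Big\rfloor.$$

**Step 1: Assignment.** Each worker draws $\nu$ subsets independently and uniformly, and holds those drawn. The load is at most $\nu/k\le d/n$.

For $T\subseteq[k]$, let $a(T)$ count the workers holding no member of $T$. This is a binomial variable with mean at most $ne^{-\nu|T|/k}$. Let $k_0=\lceil k/\sqrt d\,\rceil$. There are $\exp(O(nd^{-1/2}\ln d))$ sets of size at most $k_0$. By Hoeffding's inequality, each has probability at most $e^{-2\delta^2n}$ of violating
$$a(T)\le ne^{-\nu|T|/k}+\delta n. \tag{5}$$
For large $n$, we can therefore fix an assignment that satisfies (5) for all $|T|\le k_0$.

Give every message independent Gaussian coefficients on all blocks held by its worker. Almost surely, every square submatrix whose support contains a perfect matching is nonsingular, because its determinant is a nonzero polynomial. Fix such coefficients.

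**Step 2: Large sets appear in enough messages.** Suppose that at least $(1-\tau)mn$ messages are received. Let $\Gamma(T)$ be the set of received messages whose workers hold a member of $T$. Then
$$|\Gamma(T)|\ge m\big((1-\tau)n-a(T)\big).$$
Put $\epsilon=\Lambda(\tau+2\delta)/\nu$. We claim that, for large $n$,
$$|\Gamma(T)|\ge b|T|\quad\text{whenever }|T|\ge\epsilon k. \tag{6}$$

If $\epsilon k\le|T|<k_0$, then (5) gives $a(T)\le(1-\tau-\delta)n$. Hence
$$|\Gamma(T)|\ge m\delta n\ge bk/\sqrt d\ge b|T|.$$
If $|T|\ge k_0$, apply (5) to a subset of size $k_0$. Since $\nu=\Theta(d)$, this gives $a(T)\le ne^{-\nu/\sqrt d}+\delta n\le2\delta n$. Hence
$$|\Gamma(T)|\ge m(1-\sigma-2\delta)n\ge bk.$$

**Step 3: Decoding.** Let $T$ be a smallest set maximizing $b|T|-|\Gamma(T)|$. Either $T$ is empty or the maximum is positive, so (6) gives $|T|<\epsilon k$. Maximality also gives
$$|\Gamma(U)\setminus\Gamma(T)|\ge b|U|\qquad\text{for all }U\subseteq[k]\setminus T.$$
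By Hall's theorem, the columns $(j,h)$ with $j\notin T$ can be matched to distinct received messages outside $\Gamma(T)$ that involve them. These messages involve no member of $T$, and they form a nonsingular system in the remaining blocks. They therefore determine every $g_j$ with $j\notin T$, and in particular the sum of these gradients.

Since $\nu=(1+o(1))m(1-\sigma)d/b$, the fraction $\epsilon$ has the stated value. ∎

Decoding requires one minimum cut to find $T$, followed by the solution of a linear system.

**Corollary 4.** *Fix $\sigma\in(0,1)$ and $b$, and let $s=\lfloor\sigma n\rfloor$. If $\epsilon\to0$ and $\epsilon n\to\infty$, the least computation load of a $(1-\epsilon,s)$-feasible one-message scheme is*
$$(1+o(1))\,\frac{b}{\epsilon(n-s)}\,\ln\frac{n}{n-s}.$$

*Proof.* Fix $\xi\in(0,1)$ and take
$$d=(1\pm\xi)\frac{b\Lambda(\sigma)}{(1-\sigma)\epsilon}.$$
Both choices satisfy (1). For large $n$, Theorem 1 rules out the smaller value, and Theorem 3 achieves the larger one. ∎

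## VI. Several Straggler Levels and Several Messages

A scheme designed for the worst case will often face fewer stragglers. The rank theorem determines how much it can then gain.

**Corollary 5.** *Consider sequences of one-message schemes satisfying (1).*

*(a) If $\varepsilon_\sigma(A)=O(1/d)$, then for every fixed $\tau\in(0,\sigma]$,*
$$\varepsilon_\tau(A)\ge(1-o(1))\frac{b\,\Lambda(\tau)}{(1-\sigma)d}.$$
*A single sequence of schemes attains this bound for all such $\tau$.*

*(b) If $A$ attains the bound of Theorem 1 at a straggler fraction $\tau$, then $d\,\varepsilon_\sigma(A)\to\infty$ for every fixed $\sigma\in(\tau,1)$.*

*Proof.* Part (a) follows from Theorem 2, Lemma 1 and Theorem 3. If (b) failed, part (a) would apply along a subsequence. The loss at $\tau$ would then exceed the optimum by a factor of at least $(1-\tau)/(1-\sigma)-o(1)$, which is eventually bounded away from $1$. ∎

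**Remark 1 (Least-squares recovery is easier).** Take $m=b=1$, with $d$ and $\sigma n$ integers. Index the data subsets by the $d$-element sets of workers, and let each worker send the plain sum of its gradients. This is one of the block-design codes of [5].

For any $(1-\sigma)n$ survivors, the number of surviving copies of a uniformly chosen subset is hypergeometric. Its mean is $(1-\sigma)d$, and its variance is at most $\sigma(1-\sigma)d$. Adding the messages and dividing by $(1-\sigma)d$ therefore gives coefficients whose mean squared distance from $1$ is at most $\sigma/((1-\sigma)d)$.

The bound of Theorem 1 is larger by the factor $\Lambda(\sigma)/\sigma$. Hence it cannot be obtained from any lower bound on the squared error alone. Moreover, this code achieves its squared-error guarantee for all $\sigma$ at once, in contrast to Corollary 5(b).

**Corollary 6.** *Assume (1), with fixed $m\ge2$.*

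*(a) If every set of at least $(1-\sigma)mn$ messages must suffice, the least achievable lost fraction is*
$$(1+o(1))\frac{b\Lambda(\sigma)}{m(1-\sigma)d}.$$

*(b) If only whole workers straggle, then*
$$(1-o(1))\frac{b\Lambda(\sigma)}{md}\le\min_A\varepsilon_\sigma(A)\le(1+o(1))\frac{b\Lambda(\sigma)}{m(1-\sigma)d}.$$

*Proof.* Theorem 3 gives both upper bounds. For (a), regard each message as a worker and apply Theorem 1 with $mn$ workers and replication $md$. For (b), apply Lemma 1 with $\kappa=m$. ∎

## VII. Discussion

For one-message linear schemes in regime (1), the optimum has a simple explanation. The $n-s$ received messages can separate about $(n-s)/b$ pieces of data, and $s$ stragglers can remove about $(n/d)\ln\frac n{n-s}$ of those pieces. Theorem 2 and Lemma 1 show that no finer partition or choice of coefficients improves on this count.

Three questions remain.

a) We have not determined the constant for $m\ge2$ when whole workers straggle. Our proof of Theorem 2 selects rows individually, which that model does not allow.

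b) The proof of Theorem 2 gives no useful rate for its error terms. It does not cover $n-s=o(n)$, or a fixed replication $d$.

c) The construction is random, and we have not bounded the condition numbers of its decoding systems.

## Appendix A: Proof of Lemma 2

We use the following result from [11, Lemma 3.3 and the proof of Lemma 3.5]. Let $H$ be a symmetric matrix with $\lambda_{\max}(H)<y$, and write $\Phi^y(H)=\operatorname{tr}(y\,\mathrm{Id}-H)^{-1}$. For $\theta>0$, put $B=((y+\theta)\mathrm{Id}-H)^{-1}$ and
$$U(\phi)=\frac{\phi^{\mathsf T}B^2\phi}{\Phi^y(H)-\Phi^{y+\theta}(H)}+\phi^{\mathsf T}B\phi\ \ge 0.$$

* If $U(\phi)\le1$, then $\lambda_{\max}(H+\phi\phi^{\mathsf T})<y+\theta$ and $\Phi^{y+\theta}(H+\phi\phi^{\mathsf T})\le\Phi^y(H)$.
* If $\frac1k\sum_j\phi_j\phi_j^{\mathsf T}=\mathrm{Id}$, then $\frac1k\sum_jU(\phi_j)\le1/\theta+\Phi^y(H)$.

Let $\mathcal E\subseteq\mathbb R^k$ be spanned by the rows of $A$ and $\mathbf 1$, and let $q=\dim\mathcal E\le n+1$. Choose a basis of $\mathcal E$ that is orthonormal for the inner product $\frac1k\sum_ju_jv_j$. Let $\phi_j\in\mathbb R^q$ list the $j$th coordinates of the basis vectors. Then $\frac1k\sum_j\phi_j\phi_j^{\mathsf T}=\mathrm{Id}$. Every $u\in\mathcal E$ has the form $u_j=\langle x,\phi_j\rangle$, with $\|x\|^2=\frac1k\sum_ju_j^2$.

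Set $\theta=8/\eta$. Start with $H=0$ and $y=\theta q$, so that $\Phi^y(H)=1/\theta$. We choose columns one at a time while keeping $\lambda_{\max}(H)<y$ and $\Phi^y(H)\le1/\theta$.

At each step, the average of $U(\phi_j)$ is at most $2/\theta=\eta/4$. Thus $U(\phi_j)>1$ for at most $\eta k/4$ columns. At most $\eta k/4$ columns have weight greater than $4d/\eta$. The other columns have rank at least $N$, by hypothesis. As long as fewer than $N$ columns have been chosen, one of these other columns is therefore independent of those already chosen. Choose it, add $\phi_j\phi_j^{\mathsf T}$ to $H$, and increase $y$ by $\theta$.

After $N\le n$ steps, the chosen set $X$ satisfies
$$\lambda_{\max}\Big(\sum_{j\in X}\phi_j\phi_j^{\mathsf T}\Big)<\theta(q+N)\le\frac{24n}\eta.$$
Hence $\sum_{j\in X}u_j^2\le\frac{24n}{\eta}\cdot\frac1k\sum_ju_j^2$ for all $u\in\mathcal E$. Take $u=\mathbf 1-\mathbf 1_I$. ∎

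## Appendix B: Proof of Lemma 3

The first part of the proof counts dimension drops under erasures, in the manner of the area theorem [14]. The second is a sequential coupling of the kind introduced by Marton [15]. The conclusion is related to the theorems of Friedgut and Bourgain [16] that coarse thresholds have local causes, but we do not need those theorems.

For $Q\subseteq[N]$, let $V(Q)$ be the subspace of vectors in $V$ supported in $Q$. Let $f(Q)$ be the fraction of the coordinates in $Y$ at which some vector of $V(Q)$ is nonzero. Let $Q_0$ be $p^2$-random, and put
$$\theta=\mathbb Ef(Q_0),\qquad\mu=(p^2/e)^C.$$

**Step 1: We have $\theta\ge\mu/4$ if $\zeta$ is small enough.** Note that $N\ge1/\zeta$, so we may assume that $N$ is large. Put $L=\lfloor|Y|/2\rfloor$. Draw $y_1,\dots,y_L$ uniformly from $Y$, independently of each other and of $Q_0$. Define
$$Q_a=Q_0\setminus\{y_1,\dots,y_a\},\qquad\Delta=\dim V(Q_0)-\dim V(Q_L).$$
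At step $a$, the dimension drops by one with conditional probability $f(Q_{a-1})$, and is otherwise unchanged. Also,
$$f(Q_L)\le f(Q_{a-1})\le f(Q_0).$$
In particular, $\mathbb E\Delta\le L\theta$. Put $\xi=\mu/8$. Azuma's inequality gives
$$\Pr[\Delta<Lf(Q_L)-\xi L]\le e^{-\xi^2L/2}.$$

The variable $\Delta$ is a function of $N+L$ independent variables, and changing one of them changes $\Delta$ by at most $2$. The bounded differences inequality gives
$$\Pr[\Delta>L\theta+\xi L]\le e^{-\xi^2L^2/(2(N+L))}.$$
Consequently, for some $c_1>0$ depending only on $C,\gamma,p$,
$$\Pr[f(Q_L)>\theta+2\xi]\le2e^{-c_1N}. \tag{7}$$

Now fix $t$ elements of $Y$. They lie in the support of a vector of $V$ of weight at most $Ct$, and $Ct\le|Y|/2$ for small $\zeta$. This support is contained in $Q_L$ with probability at least
$$p^{2Ct}\Big(1-\frac{Ct}{|Y|}\Big)^L\ge p^{2Ct}e^{-Ct}=\mu^t.$$
Averaging over all $t$-tuples from $Y$ gives $\mathbb E[f(Q_L)^t]\ge\mu^t$.

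If $\theta<\mu/4$, then (7) implies $\mu^t\le(\mu/2)^t+2e^{-c_1N}$. Since $t\ge1$, this gives $\mu^t\le4e^{-c_1N}$. That is impossible when $t\le\zeta N$ and $\zeta$ is small enough.

**Step 2: Coupling.** Since $p\le1/4$ and $C\ge1$, we have $\mu/4\ge p^{4C}$. By Step 1, there is $j\in Y$ for which the event
$$\mathcal A=\{\text{some vector of }V(Q_0)\text{ is nonzero at }j\}$$
has probability at least $p^{4C}$. Let $Q$ have the law of $Q_0$ conditioned on $\mathcal A$.

Generate $Q$ one coordinate at a time, using independent uniform variables $U_1,\dots,U_N$ on $[0,1]$. Put $i$ in $Q$ when $U_i\le x_i$, where $x_i$ is its conditional inclusion probability given the earlier coordinates. Put $i$ in $P$ when $U_i\le p$. Then $P$ is $p$-random, and
$$\mathbb E|Q\setminus P|=\sum_i\mathbb E(x_i-p)_+.$$

Let $\operatorname{kl}$ denote the relative entropy between Bernoulli distributions. The chain rule gives
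$$\sum_i\mathbb E\operatorname{kl}(x_i\,\|\,p^2)=\ln\frac1{\Pr[\mathcal A]}\le4C\ln\frac1p.$$
The function $x\mapsto\operatorname{kl}(x\|p^2)$ is nonnegative and convex, and its derivative at $p$ is $\ln\frac{1+p}{p}$. Therefore
$$\operatorname{kl}(x\|p^2)\ge(x-p)_+\ln\frac1p,$$
and so $\mathbb E|Q\setminus P|\le4C$.

The set $Q$ always contains the support of some $u\in V$ with $u_j\ne0$. For this vector, $|\operatorname{supp}(u)\setminus P|\le|Q\setminus P|$, which proves the lemma. ∎
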